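# A Local-to-Global Theorem for Markov Equivalent Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the presence of latent confounders and selection variables, conditional independence identifies a Markov equivalence class (MEC) of maximal ancestral graphs (MAGs). A basic tool for exploring this class is the *local transformation*, which fixes all the edge marks at one vertex. Existing methods combine local transformations sequentially and give no bound on how many can take part in a conflict. We prove that the answer is two: any family of local transformations is realized by one MAG in the MEC whenever every two of them are. The same holds for the outcomes of soft interventions with unknown targets if there is no selection. With selection, the number for such outcomes is exactly three. We also prove that any two equivalent MAGs, with undirected edges allowed, are connected by changes at one vertex at a time, never touching a vertex at which they agree. As consequences, repairing erroneous local knowledge is exactly the vertex cover problem, and complete causal identification that tolerates $t$ errors takes $2^t$ times polynomial time.

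## 1. Introduction

Causal reasoning usually starts from a graph. A directed acyclic graph (DAG) suffices when all relevant variables are measured. When common causes are hidden, or when the sample is selected, the observed variables are described by a *maximal ancestral graph (MAG)* (Richardson & Spirtes, 2002). Conditional independence determines only its *Markov equivalence class (MEC)*. This class is represented by a *partial ancestral graph (PAG)*, in which undetermined marks are drawn as circles.

Further knowledge often concerns one variable at a time. A *local transformation* resolves all the circles at one vertex. Wang et al. (2023) gave complete orientation rules for such knowledge in the absence of selection. Wang et al. (2024) allowed selection, characterized the valid local transformations, and listed the MEC by applying them recursively. Polynomial delay followed (Wang et al., 2025). For background knowledge (BK) about arbitrary marks, in contrast, complete identification is NP-hard (Wang & Zhou, 2026).

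These results leave open how local structures at different vertices constrain one another. Each is tested against a graph that has absorbed all the earlier ones. A failure can be caused by a cycle, an inducing path or a discriminating path, and all of these can be long. One would therefore expect conflicts that involve many vertices. For knowledge about single edges, such conflicts do occur. The question matters whenever knowledge can be wrong, since the complete rules assume that it is correct.

A second gap concerns moving within the MEC. Equivalent DAGs are connected by edge reversals (Chickering, 1995), and equivalent MAGs without undirected edges by single mark changes (Zhang & Spirtes, 2005; Tian, 2005). This fails under selection, and Zhang & Spirtes suggested that the undirected part might have to be reoriented all at once. Wang et al. (2024) name this failure as an obstacle to MAG listing.

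We settle both questions with one construction. There are three contributions.

1. We prove that pairwise consistent local transformations are jointly consistent (Thm. 1). To our knowledge this is new even for DAGs. We also find the exact analogue for experiments with unknown targets (Thm. 2).
2. We give a transformational characterization of Markov equivalence for all MAGs, whose elementary step changes the marks at one vertex (Thm. 3).
3. We derive algorithms for erroneous and ambiguous knowledge (Thm. 4), with corresponding hardness results (Prop. 3).

## 2. Preliminary

Capital letters denote vertices and boldface letters denote vertex sets. A *mixed graph* has at most one edge, $\to$, $\leftrightarrow$ or $-$, between two vertices. For adjacent $U,W$, we write $[U,W]$ for the mark **at $U$** on their edge. We say that $U$ *has an arrowhead* if some $[U,W]$ is an arrowhead. The neighbors of $U$ form $\mathrm{Adj}(U)$.

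A mixed graph is *ancestral* if it has no directed or almost directed cycle and no endpoint of an undirected edge has an arrowhead. It is a MAG if, in addition, every two non-adjacent vertices can be m-separated.

A triple $A\ast\!\!\to U\leftarrow\!\!\ast B$ is a *collider*. It is *unshielded* if $A,B$ are non-adjacent. A *collider path* is a path whose interior vertices are all colliders, and a single edge counts as one. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if every interior vertex is an ancestor of an endpoint.

In a mixed graph or PAG $G$, a path $\langle W_0,\dots,W_k\rangle$ is *anterior* if no $[W_i,W_{i+1}]$ is an arrowhead. Let $\mathrm{Po}(U,G)$ consist of $U$ and all vertices reached from $U$ by anterior paths. In an ancestral graph, an anterior path that starts at a vertex with an arrowhead is directed. Hence, in an ancestral graph,

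$$[U,W]\text{ is an arrowhead}\ \Longrightarrow\ W\notin \mathrm{Po}(U,G). \tag{1}$$

In particular, shortest anterior paths in an ancestral graph have no chords.

We fix a PAG $\mathcal P$ on $\mathbf V$ and call the MAGs in its MEC *members*. A mark is *essential* if it is an arrowhead in $\mathcal P$. A collider is essential if both its marks are. A walk is *straight* if each consecutive triple has distinct, non-adjacent ends and is not an essential collider.

A *model class* $\mathcal C$ is one of the following four sets, assumed non-empty:

- all members;
- the members without undirected edges;
- the members without bi-directed edges;
- the members that are DAGs.

## 3. The Proposed Method

Sec. 3.1 explains the idea, Secs. 3.2–3.4 state the structural results, and Sec. 3.5 gives the algorithms. Appendix A states the published results that we use. Appendix B contains the proofs.

### 3.1. An Overview of Our Method

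We represent knowledge by vertex sets.

**Definition 1.** A set $\mathbf D$ *cuts* the mark $[U,W]$ if $U\in\mathbf D$ and $W\notin\mathbf D$. It is *closed* in a mixed graph if every mark that it cuts is an arrowhead.

The set $\mathrm{Po}(X,\mathcal M)$ is closed in $\mathcal M$, and within a MEC it depends only on the marks at $X$. Each local transformation thus supplies sets that must be closed. We draw all the arrowheads demanded by all these sets at once, and then orient the remaining edges where necessary.

The demanded arrowheads create no directed or almost directed cycle, because a directed path cannot leave a closed set. The difficulty lies in maximality and Markov equivalence. We show that every obstruction reduces to a path in which only the two ends depend on the added knowledge, with one set responsible for each end. Those two sets are then already incompatible.

### 3.2. Pairwise Consistency of Local Transformations

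**Definition 2.** A *report* is one of the following.

- A *local transformation* of a vertex $X$ assigns an arrowhead or a tail to every circle at $X$. A member satisfies it if it has these marks.
- An *order statement* is a set $\mathbf D\subseteq \mathbf V$. A member satisfies it if $\mathbf D$ is closed in that member.

A family of reports is *consistent in* $\mathcal C$ if some MAG in $\mathcal C$ satisfies all of them. It is *$h$-wise consistent* if every subfamily of at most $h$ reports is consistent.

Without selection, an order statement says that no variable in $\mathbf D$ causes a variable outside $\mathbf D$. A temporal ordering into tiers is a chain of such statements.

We first give a membership test relative to $\mathcal P$.

**Definition 3.** A *crossed path* is a path $A\leftrightarrow Q_1\leftrightarrow\cdots\leftrightarrow Q_m\leftrightarrow B$, with $m\ge2$ and $A,B$ non-adjacent, such that

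- $Q_i\to B$ for $i<m$, and $Q_i\to A$ for $i>1$;
- the colliders at $Q_2,\dots,Q_{m-1}$ are essential, and those at $Q_1$ and $Q_m$ are not.

**Proposition 1.** *An ancestral graph $G$ with the skeleton of $\mathcal P$ is a member if and only if*

1. *every essential collider is a collider of $G$, and $[U,W]$ is not essential whenever $U\to W$ in $G$;*
2. *every unshielded collider of $G$ is essential;*
3. *every arrowhead on a bi-directed edge of $G$ occurs in some member;*
4. *$G$ has no crossed path.*

Next we describe the construction.

**Definition 4.** A family $\mathcal D$ of vertex sets is *coherent for* $\mathcal C$ if it contains $\mathrm{Po}(U,\mathcal P)$ for every $U$, and any two of its sets, possibly equal, are closed in a common MAG of $\mathcal C$.

Let $G_{\mathcal D}$ have the skeleton of $\mathcal P$, an arrowhead at each mark cut by a set of $\mathcal D$, and tails elsewhere. Its *blocks* are the connected components, singletons included, of its undirected edges.

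For a block $\mathbf K$, let $\mathbf H(\mathbf K)$ consist of the vertices $A$ adjacent to $\mathbf K$ for which some $\mathbf D\in\mathcal D$ contains $\mathbf K$ but not $A$. We call $\mathbf D$ a *witness* for $A$. The block is *active* if $\mathbf H(\mathbf K)\neq\emptyset$ or if $\mathcal C$ excludes undirected edges.

A *completion* of $G_{\mathcal D}$ directs the edges inside each active block acyclically, so that no added arrowhead belongs to an unshielded collider.

**Proposition 2.** *If $\mathcal D$ is coherent for $\mathcal C$, then $G_{\mathcal D}$ has a completion, and every completion belongs to $\mathcal C$.*

This yields the main result.

**Theorem 1.** *For every PAG and every model class $\mathcal C$, a family of local transformations and order statements is consistent in $\mathcal C$ if and only if it is pairwise consistent in $\mathcal C$.*

Define the *compatibility graph* of $\mathcal P$ as follows. Its nodes are the local transformations satisfied by some member. Two nodes are joined if one member satisfies both.

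**Corollary 1.** *(a) The members correspond bijectively to the maximal cliques of the compatibility graph. (b) If a family of local transformations and order statements rules out every member without undirected edges, then at most two of them already do. The same holds for bi-directed edges.*

*Remark 1.* By (a), the MEC is the solution set of constraints on pairs of vertices, and every partial solution extends. MAG listing can therefore visit the vertices in any order and compare each choice with the earlier choices separately, with no graph updates and no dead ends. By (b), whenever local knowledge proves that selection or confounding is present, two reports suffice for the proof.

### 3.3. Experiments with Unknown Targets

A soft intervention is commonly modeled by a parentless indicator $F$ that distinguishes experimental samples from baseline samples (Mooij et al., 2020; Jaber et al., 2020). The MAG over $\mathbf V\cup\{F\}$ then has no arrowhead at $F$, and its subgraph on $\mathbf V$ is the baseline MAG. Independence tests identify its MEC. The targets may be multiple, unknown or latent. We add this as a third kind of report.

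**Definition 5.** An *experiment* is a MAG $\mathcal N$ on $\mathbf V\cup\{F\}$ with no arrowhead at $F$. A member $\mathcal M$ satisfies it if some MAG equivalent to $\mathcal N$, with no arrowhead at $F$, has $\mathcal M$ as its induced subgraph on $\mathbf V$.

**Theorem 2.** *Consider a family of local transformations, order statements and experiments.*

1. *If $\mathcal C$ excludes undirected edges, the family is consistent in $\mathcal C$ if and only if it is pairwise consistent.*
2. *In every model class, the family is consistent if and only if it is 3-wise consistent.*

Sec. 5 shows that neither number can be lowered.

### 3.4. A Transformational Characterization

Two graphs with the same skeleton *agree at* $X$ if they have the same marks at $X$.

**Theorem 3.** *Let $\mathcal M,\mathcal M'$ be Markov equivalent MAGs that disagree at exactly $d$ vertices. Then $\mathcal M$ can be turned into $\mathcal M'$ in at most $d(d+1)$ steps, where each step changes marks at only one of these $d$ vertices and produces an equivalent MAG. If $\mathcal M$ and $\mathcal M'$ have no undirected edges, the intermediate MAGs can be chosen to have none.*

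*Remark 2.* It follows that the marks at a set $\mathbf I$ single out $\mathcal M$ in its MEC exactly when $\mathbf I$ contains every $X$ such that another member differs from $\mathcal M$ only at $X$. The smallest such set is therefore unique.

### 3.5. Algorithms for Unreliable Knowledge

We attach sets to each report.

- An order statement supplies its set $\mathbf D$.
- A local transformation of $X$ supplies $\mathbf D_X$, which consists of $X$ and the ends of all straight walks $\langle X,W_1,\dots\rangle$ for which $[X,W_1]$ is a tail under the transformation. It also supplies $\mathbf D_X\setminus\{X\}$ if $X$ has an arrowhead under the transformation or if $\mathcal C$ excludes undirected edges.
- An experiment $\mathcal N$ with PAG $\mathcal P'$ supplies $\mathrm{Po}(U,\mathcal P')\cap\mathbf V$ for every $U\in\mathbf V$.

The *entry sets* of a block $\mathbf K$ are the sets $\mathrm{Adj}(A)\cap\mathbf K$, where $A$ is a vertex of $\mathbf H(\mathbf K)$ or the indicator of an experiment. Given an experiment and a mixed graph $G$ on $\mathbf V$, form $G^+$ by adding $F$. For each neighbor $U$ of $F$ in $\mathcal N$, add $F\to U$ if $U$ has an arrowhead in $G$, and add $F-U$ otherwise.

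> **Algorithm 1** MAGGLUE
>
> **Require:** A PAG $\mathcal P$, a model class $\mathcal C$, and a family of reports.
>
> 1. Let $\mathcal D$ consist of all sets $\mathrm{Po}(U,\mathcal P)$ and all sets supplied by the reports. Set $G\leftarrow G_{\mathcal D}$.
> 2. In each active block, direct every edge that leaves an entry set out of that set. Extend these directions to a DAG on the block without unshielded colliders. If this is impossible, return "inconsistent".
> 3. Check that $G\in\mathcal C$, that $G$ satisfies the local transformations and order statements, and that $G^+$ is a MAG equivalent to $\mathcal N$ for each experiment $\mathcal N$.
>
> **Ensure:** $G$ if all checks pass, and "inconsistent" otherwise.

Let $h=3$ if experiments are present and $\mathcal C$ allows undirected edges, and let $h=2$ otherwise. A *repair* is a set of reports whose removal leaves a consistent family.

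**Theorem 4.** *Algorithm 1 decides consistency in polynomial time. Moreover:*

1. *All inclusion-minimal repairs of size at most $t$ can be found in $h^t$ times polynomial time. For non-negative weights, a repair within a factor $h$ of minimum weight can be found in polynomial time.*
2. *Given local transformations, the marks shared by all members that violate at most $t$ of them can be computed in $2^t$ times polynomial time.*
3. *Let $h=2$, and let any number of sources each offer two alternative reports. Whether some MAG in $\mathcal C$ satisfies an alternative from every source can be decided in polynomial time.*

*Remark 3.* Part 3 decides the consistency of any BK that leaves at most one circle unspecified at each vertex it mentions. If $k$ such circles remain, the exact search of Wang & Zhou (2026), which also identifies all other marks, has up to $2^k$ branches.

**Proposition 3.** *In the class of all members, and in the class without undirected edges, every graph arises by a polynomial-time construction as the graph of conflicts among individually consistent local transformations. Hence minimum repair is equivalent to minimum vertex cover, with approximation ratios preserved. With three alternatives per source, the problem in Thm. 4(3) is NP-complete.*

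## 4. Related Works

Maathuis et al. (2009) characterized the possible parent sets of one vertex in a MEC of DAGs. Nandy et al. (2017) observed that individually valid parent sets need not be jointly valid, and obtained the joint ones by enumerating orientations of chain components. Thm. 1 shows that checking pairs is enough.

The closest local-to-global statement that we know is due to Ghassami et al. (2018). For DAGs, the edges oriented by several single-vertex interventions are the union of those oriented by each. That result assumes a true DAG behind all the outcomes, whereas we prove that a common graph exists. Choo et al. (2022) characterize the verifying intervention sets of a DAG, the counterpart of Remark 2.

With latent variables, complete orientation is known for tiered BK (Andrews et al., 2020), for local BK (Wang et al., 2023; 2024), and in further special cases (Venkateswaran & Perković, 2024; Wang & Zhou, 2026). Conflicting evidence has been handled by general constraint solvers (Hyttinen et al., 2014; Triantafillou & Tsamardinos, 2015). These cover more kinds of input than we do, but do not bound the size of a conflict.

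Several ingredients of our proofs come from earlier work:

- The analysis of chords of minimal collider paths builds on Zhao et al. (2005) and Ali et al. (2009); see also Venkateswaran & Perković (2024).
- Completion through chordal graphs goes back to Meek (1995) and Zhang (2008). Our chordality argument plays the role of the *bridged* condition of Wang et al. (2023; 2024).
- Lemma 1(c) is a variant of Lemma 4 of Wang et al. (2024).
- Versions of Lemma 2 are known (Maathuis & Colombo, 2015; Meek & Sadeghi, 2026).
- The rerouting of inducing paths, and the three-stage plan for Thm. 3, follow Zhang & Spirtes (2005).

## 5. Examples

Our results are theoretical, and we report no simulations. The following examples show that their hypotheses and constants are needed.

**Single reports do not suffice.** Take $A\circ\!\!-\!\!\circ B\circ\!\!-\!\!\circ C$. One report gives $B$ its marks from $A\to B\to C$. Another gives $C$ its mark from $C\to B\to A$. Each is satisfied by a DAG, but together they require $A\ast\!\!\to B-C$.

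**No bound holds for knowledge about single edges.** On a complete skeleton, take the statements $V_1\to V_2,\dots,V_{n-1}\to V_n,V_n\to V_1$. Any $n-1$ of them hold in a DAG, but all $n$ form a cycle.

**Selection can make three experiments necessary.** Take a complete skeleton on $\{A,U,W\}$ and three experiments.

| Experiment | Neighbors of $F$ | Unshielded triples | Marks forced |
|---|---|---|---|
| 1 | $A,U$ | non-colliders | tails $[U,W],[A,W]$ |
| 2 | $A,W$ | non-colliders | tails $[W,U],[A,U]$ |
| 3 | $U,W$ | colliders | arrowheads $[U,A],[W,A]$ |

The undirected triangle satisfies experiments 1 and 2. The complete DAG ordered $A,U,W$ satisfies 1 and 3, and the one ordered $A,W,U$ satisfies 2 and 3. All three together require $A\ast\!\!\to U-W$, which is not ancestral.

## 6. Conclusion

When described by local structures, a MEC of MAGs is defined by pairwise constraints, has no dead ends, and is connected by changes at single vertices. These properties hold with both latent confounders and selection variables, and they reduce conflicts in local knowledge to vertex cover and 2-SAT.

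Thm. 2 concerns soft interventions on a common set of observed variables, each compared with one baseline. We do not treat hard interventions or data sets with different observed variables.

## A. Known Results

**Fact 1** (Richardson & Spirtes, 2002). An ancestral graph is maximal if and only if no inducing path joins two non-adjacent vertices.

**Fact 2** (Zhao et al., 2005; Thm. 4.2 of Ali et al., 2009). Two MAGs on the same vertices are Markov equivalent if and only if they have the same minimal collider paths, single edges included.

**Fact 3** (Zhang, 2008, property P1). If $A\ast\!\!\to B\circ\!\!-\!\!\ast C$ in a PAG, then $A\ast\!\!\to C$ in that PAG.

**Fact 4** (maximum cardinality search; Tarjan & Yannakakis, 1984). The vertices of a chordal graph can be ordered, starting with any given clique, so that the earlier neighbors of each vertex form a clique.

**Fact 5** (Chickering, 1995). Two DAGs with the same skeleton and unshielded colliders are connected by single edge reversals through DAGs with that skeleton and those colliders. Only edges on which the two DAGs differ are reversed, each once.

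**Fact 6** (used only for algorithms). The following take polynomial time:

- testing whether a mixed graph is a MAG in a given MEC, and computing the PAG of a MAG (Zhang, 2008; Ali et al., 2009);
- extending a partially directed graph to a DAG without new unshielded colliders, or finding that this is impossible (Dor & Tarsi, 1992);
- finding the marks shared by all members that satisfy a consistent family of local transformations (Wang et al., 2024, Thm. 3).

## B. Proofs

### B.1. Proof of Proposition 1

**Lemma 1.** *Let $\mathcal M$ be a member.*

*(a) Every collider path of $\mathcal M$ has a subsequence with the same endpoints that is a collider path of $\mathcal P$. In particular, every unshielded collider of $\mathcal M$ is essential.*

*(b) Let $\langle W_0,\dots,W_k\rangle$ be straight. If $[W_1,W_0]$ is an arrowhead in $\mathcal M$, then $W_1\to\cdots\to W_k$. If $[W_0,W_1]$ is a tail in $\mathcal M$, then so is every $[W_i,W_{i+1}]$.*

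*(c) If $\mathcal M$ satisfies a local transformation of $X$, then $\mathrm{Po}(X,\mathcal M)=\mathbf D_X$. If also $X$ has an arrowhead in $\mathcal M$, or $\mathcal M$ has no undirected edge, then $\mathbf D_X\setminus\{X\}$ is closed in $\mathcal M$.*

*Proof.* (a) Take a subsequence that is a minimal collider path. By Fact 2 it is a collider path in every member.

(b) If $[W_1,W_0]$ is an arrowhead, then $[W_1,W_2]$ is a tail by (a). The edge $W_1W_2$ is not undirected, because $W_1$ has an arrowhead. So $W_1\to W_2$, and we iterate. If $[W_0,W_1]$ is a tail, then $W_0\to W_1$ or $W_0-W_1$. In both cases $[W_1,W_2]$ is a tail, and we iterate.

(c) Part (b) gives $\mathbf D_X\subseteq\mathrm{Po}(X,\mathcal M)$. A shortest anterior path has no chord and no collider, so it is straight. This gives the reverse inclusion.

Under either extra hypothesis, all anterior paths from $X$ are directed. A tail $[U,X]$ with $U\in\mathbf D_X\setminus\{X\}$ would then give $U\to X$ and a directed cycle. So removing $X$ from the closed set $\mathbf D_X$ leaves a closed set. □

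**Lemma 2.** *The set $\mathrm{Po}(U,\mathcal P)$ is closed in every member and cuts every essential mark $[U,W]$.*

*Proof.* Every mark that it cuts is essential by definition, which proves the first claim.

Suppose the second claim fails. Among all anterior paths $\langle W_0,\dots,W_k\rangle$ of $\mathcal P$ with $[W_0,W_k]$ essential, take a shortest one. Then $k\ge2$. It has no chord $W_iW_j$, $i<j$, other than $W_0W_k$. Indeed, if $[W_i,W_j]$ is essential then the subpath is a shorter example, and otherwise the chord is a shortcut.

If $k\ge3$, the path is therefore straight. Take a member in which $[W_0,W_1]$ is a tail. By Lemma 1(b) the path is anterior there, contradicting (1).

If $k=2$, take a member in which $[W_1,W_2]$ is a tail. By (1), $[W_0,W_1]$ is an arrowhead in this member, so it is a circle in $\mathcal P$. Fact 3 applied to $W_2\ast\!\!\to W_0\circ\!\!-\!\!\ast W_1$ makes $[W_1,W_2]$ essential, a contradiction. □

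A *fan* is a path $\langle Q_0,\dots,Q_m,B\rangle$ with $m\ge1$, in which $Q_0$ is not adjacent to $B$, and each $Q_i$ with $1\le i<m$ is adjacent to $B$ with $[Q_i,B]$ not essential.

**Lemma 3.** *If a fan is a collider path in some member, then its collider at $Q_m$ is essential. Consequently, a crossed path of a graph satisfying condition 1 of Prop. 1 is not a collider path in any member.*

*Proof.* For $m=1$ this is Lemma 1(a). Let $m\ge2$. The subsequence given by Lemma 1(a) ends in an edge $Q_iB$ with $i\ge1$ and $[Q_i,B]$ essential. Hence $i=m$. If $[Q_m,Q_{m-1}]$ were not essential, then $\langle Q_m,Q_{m-1},B\rangle$ would be anterior in $\mathcal P$, contradicting Lemma 2.

Under condition 1, a crossed path is a fan whose last collider is not essential. This gives the second statement. □

*Proof of Proposition 1.* A member clearly satisfies conditions 1 and 3, and it satisfies condition 2 by Lemma 1(a). It satisfies condition 4 because a crossed path is inducing. Now let $G$ satisfy all four conditions.

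**Step 1: every minimal collider path of $G$ is a collider path of $\mathcal P$.**

Let $\langle Q_0,\dots,Q_{m+1}\rangle$ be minimal, with $m\ge1$. Its endpoints are non-adjacent. A chord with arrowheads at all its interior ends would be a shortcut, so each chord has a tail at an interior vertex. Interior vertices have arrowheads. Hence *every chord is a directed edge out of an interior vertex*.

Call $i$ *new* if the collider at $Q_i$ is not essential. By condition 2, a new $i$ is either *forward*, meaning $Q_{i-1}\to Q_{i+1}$, or *backward*, meaning $Q_{i+1}\to Q_{i-1}$.

*Claim. If $i$ is new and forward, then $Q_i\leftrightarrow Q_{i+1}$, and there is a new $r<i$ such that $Q_r,\dots,Q_{i-1}$ are all parents of $Q_{i+1}$.*

Write $B=Q_{i+1}$. The vertex $Q_{i-1}$ is interior, so $[Q_{i-1},Q_i]$ is an arrowhead. By (1) and $Q_{i-1}\to B$, the mark $[B,Q_i]$ is not a tail. Thus $Q_i\leftrightarrow B$.

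Take the smallest $l\ge0$ such that $Q_{l+1},\dots,Q_{i-1}$ are parents of $B$. Then $l\le i-2$. A chord $Q_l\to B$ is excluded by the choice of $l$, or because $l=0$. A chord $B\to Q_l$ gives $Q_{l+1}\to B\to Q_l$, contradicting (1). So $Q_l$ is not adjacent to $B$. By condition 1, both $\langle Q_l,\dots,Q_i,B\rangle$ and $\langle Q_l,\dots,Q_{i-1},B\rangle$ are fans.

Suppose that none of $l+1,\dots,i-1$ is new. By condition 3, some member $\mathcal M$ has an arrowhead at $[Q_i,B]$. In $\mathcal M$ the mark $[Q_{i-1},B]$ is a tail. Otherwise the shorter fan would be a collider path of $\mathcal M$, and Lemma 3 would make this mark essential, against condition 1. By (1), $[Q_i,Q_{i-1}]$ is then an arrowhead in $\mathcal M$. So the longer fan is a collider path of $\mathcal M$, and by Lemma 3, $i$ is not new. This contradiction proves the claim.

Suppose that new indices exist. By the claim and its mirror image, the smallest is backward and the largest is forward. Hence there are new indices $r<i$, with no new index between them, such that $r$ is backward and $i$ is forward.

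Put $A=Q_{r-1}$ and $B=Q_{i+1}$. The claim and its mirror image give $A\leftrightarrow Q_r$ and $Q_i\leftrightarrow B$. They also show that $Q_r,\dots,Q_{i-1}$ are parents of $B$ and that $Q_{r+1},\dots,Q_i$ are parents of $A$. A chord $A\to B$ would give $Q_i\to A\to B$, contradicting (1), and $B\to A$ is excluded in the same way. So $\langle A,Q_r,\dots,Q_i,B\rangle$ is a crossed path, against condition 4.

**Step 2: $G$ is maximal.**

Suppose that an inducing path of $G$ joins non-adjacent $A$ and $B$. For an ancestor $U$ of $\{A,B\}$ in $G$, let $\delta(U)$ be the length of a shortest directed path from $U$ to $\{A,B\}$ in $G$. By Step 1, $\mathcal P$ has a collider path $\langle Q_0=A,Q_1,\dots,Q_{m+1}=B\rangle$ whose interior vertices are such ancestors. Choose one that minimizes $\sum_{i=1}^m\delta(Q_i)$.

Fix a member $\mathcal M$. By Fact 1, some interior $Q_i$ is not an ancestor of $\{A,B\}$ in $\mathcal M$. Let $Q_i\to W\to\cdots$ be a shortest directed path to $\{A,B\}$ in $G$. It has no chord, so it is straight by condition 1. If $[Q_i,W]$ were a tail in $\mathcal M$, this path would be anterior in $\mathcal M$ by Lemma 1(b). It would then be directed, because $Q_i$ has an arrowhead. Thus $[Q_i,W]$ is an arrowhead in $\mathcal M$. It is not essential, by condition 1.

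Let $j<i$ be the largest index such that $j=0$, or $Q_j\notin\mathrm{Adj}(W)$, or $[Q_j,W]$ is essential. Then $Q_{j+1},\dots,Q_i$ are adjacent to $W$ with non-essential marks. We make three observations.

- $Q_j\ne W$, since $[Q_{j+1},Q_j]$ is essential and $[Q_{j+1},W]$ is not.
- $Q_j$ is adjacent to $W$. Otherwise $\langle Q_j,\dots,Q_i,W\rangle$ is a fan and a collider path of $\mathcal M$, contradicting Lemma 3. Hence $j=0$ or $[Q_j,W]$ is essential.
- $[W,Q_j]$ is essential. Otherwise $\langle Q_{j+1},W,Q_j\rangle$ is anterior in $\mathcal P$, contradicting Lemma 2.

Define $j'>i$ symmetrically. On the walk $\langle Q_0,\dots,Q_j,W,Q_{j'},\dots,Q_{m+1}\rangle$, all marks at interior positions are essential. Only $W$ can occur twice. If it does, delete the loop between its occurrences. The result is a collider path of $\mathcal P$ from $A$ to $B$ that loses $Q_i$ and gains at most $W$. Since $\delta(W)<\delta(Q_i)$, this contradicts minimality. By Fact 1, $G$ is a MAG.

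**Step 3: equivalence.**

Every collider path of $\mathcal P$ is one of $G$, by condition 1. Every collider path of $G$ contains one of $\mathcal P$ with the same endpoints, by Step 1. So $G$ and $\mathcal P$ have the same minimal collider paths. By Lemma 1(a), the same is true of every member. Fact 2 finishes the proof. □

### B.2. Proof of Proposition 2

Let $\mathcal D$ be coherent. We call a mark *cut* if some set of $\mathcal D$ cuts it. By Lemma 2, all essential marks are cut. Two adjacent vertices lie in the same block exactly when they belong to the same sets of $\mathcal D$. Hence **no mark inside a block is cut or essential**.

**Lemma 4.** *Let $A\in\mathbf H(\mathbf K)$, and let a witness for $A$ be closed in a member $\mathcal M$. Then every vertex of $\mathbf K$ has an arrowhead in $\mathcal M$. Moreover, every edge inside $\mathbf K$ that leaves $\mathrm{Adj}(A)\cap\mathbf K$ is directed out of that set in $\mathcal M$.*

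*Proof.* Every chordless path $\langle A,U_1,\dots,U_k\rangle$ with all $U_i\in\mathbf K$ is straight, and $[U_1,A]$ is an arrowhead in $\mathcal M$. By Lemma 1(b), $U_1\to\cdots\to U_k$. Since $\mathbf K$ is connected, each of its vertices ends such a path. The case $k=2$ gives the second statement. □

*Proof of Proposition 2.*

**A completion exists.** For an active block $\mathbf K$, let $\Gamma_{\mathbf K}$ be the skeleton on $\mathbf K\cup\mathbf H(\mathbf K)$, with edges added to make $\mathbf H(\mathbf K)$ a clique. Suppose that it has a chordless cycle of length at least four.

If the cycle lies in $\mathbf K$, then walking around it in either direction is straight. By Lemma 1(b), an arrowhead on it would produce a directed cycle. So it is undirected in every member. This is impossible if $\mathcal C$ excludes undirected edges, and it contradicts Lemma 4 if $\mathbf H(\mathbf K)\neq\emptyset$.

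Otherwise the cycle meets the clique $\mathbf H(\mathbf K)$ in one vertex or in two consecutive vertices. It gives a straight walk $\langle A,U_1,\dots,U_k,B\rangle$ with $k\ge2$, all $U_i\in\mathbf K$, and $A,B\in\mathbf H(\mathbf K)$, possibly equal. Take a member in which witnesses for $A$ and $B$ are both closed. There $[U_1,A]$ and $[U_k,B]$ are arrowheads. But Lemma 1(b) gives $U_k\to B$, a contradiction.

So $\Gamma_{\mathbf K}$ is chordal. Order it by Fact 4, starting with $\mathbf H(\mathbf K)$, and direct the edges inside $\mathbf K$ from earlier to later. Every arrowhead at $U\in\mathbf K$ then comes from an earlier neighbor. Two earlier neighbors, at least one of them in $\mathbf K$, are adjacent in the original skeleton. Thus we obtain a completion.

**Every completion $G$ is ancestral.** Its undirected edges lie in inactive blocks, whose vertices have no arrowheads.

Suppose that $[U,W]$ is an arrowhead and that a directed path runs from $U$ to $W$. All sets of $\mathcal D$ are closed in $G$, so $[U,W]$ is not cut. Hence $W\to U$ lies inside a block. Along a directed path, the collection of sets of $\mathcal D$ containing the current vertex can only grow. It is the same at $U$ and at $W$, so the whole path lies in that block. This contradicts acyclicity inside the block.

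**$G$ belongs to $\mathcal C$.** We check the conditions of Prop. 1. Condition 1 holds because essential marks are cut.

The two arrowheads of an unshielded collider of $G$ are both cut, and so are the two arrowheads of a bi-directed edge. By coherence, each such collider or edge occurs in a MAG of $\mathcal C$. This gives conditions 2 and 3. It also shows that $G$ has no bi-directed edge if $\mathcal C$ excludes them.

Suppose that $\langle A,Q_1,\dots,Q_m,B\rangle$ is a crossed path. Some $\mathbf D\in\mathcal D$ cuts $[Q_1,A]$. Since $Q_2\to A$ and $\mathbf D$ is closed in $G$, we have $Q_2\notin\mathbf D$. So $\mathbf D$ cuts both marks of the collider at $Q_1$. Likewise, one set $\mathbf D'\in\mathcal D$ cuts both marks of the collider at $Q_m$. The other colliders are essential. The path is therefore a collider path in a member in which $\mathbf D$ and $\mathbf D'$ are closed, contradicting Lemma 3. This gives condition 4.

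Finally, if $\mathcal C$ excludes undirected edges, then all blocks are active and $G$ has no undirected edge. □

### B.3. Proof of Theorem 1 and Corollary 1

**Lemma 5.** *Let a family of reports, possibly including experiments, be pairwise consistent in $\mathcal C$. Let $\mathcal D$ be as in Algorithm 1. Then:*

*(a) $\mathcal D$ is coherent for $\mathcal C$.*

*(b) For every report $\rho$ and every $\mathbf D\in\mathcal D$, some MAG in $\mathcal C$ satisfies $\rho$ and has $\mathbf D$ closed.*

*(c) Every completion of $G_{\mathcal D}$ satisfies all the order statements and local transformations.*

*Proof.* A set supplied by a report is closed in every MAG of $\mathcal C$ that satisfies the report. For local transformations this is Lemma 1(c). For experiments it is Lemma 2, applied to $\mathcal P'$ and restricted to $\mathbf V$. The sets $\mathrm{Po}(U,\mathcal P)$ are closed in all members. So (a) and (b) follow from pairwise consistency.

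Let $G$ be a completion. It satisfies the order statements by construction. Consider a local transformation of $X$. By (1) and Lemma 1(c), $\mathbf D_X$ cuts every arrowhead that $X$ has under the transformation. By (b), every cut mark at $X$ is such an arrowhead. So $G_{\mathcal D}$ has exactly the required marks at $X$.

It remains to show that the completion adds no arrowhead at $X$. If $\mathbf D_X\setminus\{X\}$ was supplied, then $X$ is the only vertex in $\mathbf D_X$ but outside that set, so its block is $\{X\}$. Otherwise $X$ has no arrowhead under the transformation and $\mathcal C$ allows undirected edges. If the block $\mathbf K$ of $X$ had $\mathbf H(\mathbf K)\neq\emptyset$, then (b) and Lemma 4 would give a member that satisfies the transformation and has an arrowhead at $X$. So $\mathbf K$ is inactive. □

*Proof of Theorem 1.* Consistency implies pairwise consistency. The converse follows from Lemma 5 and Prop. 2. □

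*Proof of Corollary 1.* (a) Distinct local transformations of one vertex are incompatible. So a member gives a maximal clique with one node per vertex, where a vertex without circles has one trivial transformation. Distinct members give distinct cliques. By Thm. 1, every clique lies in the clique of some member.

(b) If the restricted model class is empty, no report is needed. Otherwise apply Thm. 1 to that class. □

### B.4. Proof of Theorem 2

Necessity is clear. Assume pairwise consistency if $\mathcal C$ excludes undirected edges, and 3-wise consistency otherwise. Lemma 5 applies in both cases.

**Step 1: line 2 of Algorithm 1 succeeds.**

Let $\mathbf K$ be active. If it has no entry sets, use Prop. 2. Otherwise we claim that for any two entry sets $\mathbf S,\mathbf S'$, possibly equal, there is a member $\mathcal M$ such that

$$\mathcal M[\mathbf K]\text{ has no undirected edge, and each of its edges leaving }\mathbf S\text{ or }\mathbf S'\text{ is directed out of that set.} \tag{2}$$

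If $\mathbf S$ comes from $A\in\mathbf H(\mathbf K)$, require $\mathcal M$ to satisfy the report, if any, that supplies a chosen witness for $A$. By Lemma 4, $\mathcal M[\mathbf K]$ then has no undirected edge and the edges leaving $\mathbf S$ point outward.

If $\mathbf S$ comes from an experiment, require $\mathcal M$ to satisfy that experiment. Consider an edge $UW$ with $U\in\mathbf S$ and $W\in\mathbf K\setminus\mathbf S$. The mark $[U,W]$ is not cut, so by Lemma 2 it is not essential in $\mathcal P'$. Thus $\langle F,U,W\rangle$ is straight relative to $\mathcal P'$. Since $[F,U]$ is a tail in the extension of $\mathcal M$, Lemma 1(b) makes $[U,W]$ a tail in $\mathcal M$.

Treat $\mathbf S'$ in the same way. These at most two reports give (2), unless both sets come from experiments and $\mathcal C$ allows undirected edges. In that case $\mathbf H(\mathbf K)\neq\emptyset$, and at most one further report closes a witness. By Lemma 4 this excludes undirected edges inside $\mathbf K$. The claim follows.

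Each graph $\mathcal M[\mathbf K]$ in (2) is a MAG, by Fact 1. Its only minimal collider paths are edges, by Lemma 1(a) and because no mark inside $\mathbf K$ is essential. By Fact 2, all these graphs are equivalent to the undirected skeleton on $\mathbf K$, whose PAG has no arrowhead.

Relative to that PAG, (2) shows that $\mathbf K$ together with the sets $\mathbf K\setminus\mathbf S$, for all entry sets $\mathbf S$, forms a coherent family for the class without undirected edges. Prop. 2 gives a completion $J$ on $\mathbf K$. It has no undirected edge and no unshielded collider, and every $\mathbf K\setminus\mathbf S$ is closed in it.

A bi-directed edge of $J$ has both marks cut. It would therefore leave one entry set in one direction and another entry set in the opposite direction, contradicting (2). Hence $J$ is a DAG of the kind required in line 2.

**Step 2: every graph $G$ produced by line 2 satisfies all reports.**

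No arrowhead added in line 2 forms an unshielded collider with a vertex of $\mathbf K$ or of $\mathbf H(\mathbf K)$. So $G$ is a completion. By Prop. 2 and Lemma 5, $G\in\mathcal C$ and $G$ satisfies the local transformations and order statements.

Fix an experiment with PAG $\mathcal P'$. The graph $G^+$ has the skeleton of $\mathcal P'$. It is ancestral, because $F$ has no arrowhead and only vertices that already had an arrowhead receive one. We check Prop. 1 for $G^+$ relative to $\mathcal P'$.

1. The essential marks of $\mathcal P'$ on edges inside $\mathbf V$ are cut, so they are arrowheads in $G$. No mark at $F$ is essential. If $F\ast\!\!\to U\leftarrow\!\!\ast W$ is an essential collider, then $U$ has an arrowhead in $G$, so $F\to U$ in $G^+$. This gives condition 1.
2. An unshielded collider of $G$ occurs in every member of the MEC of $\mathcal P$. It thus occurs in a member of the MEC of $\mathcal P'$, and is essential there. Now let $F\to U\leftarrow\!\!\ast W$ be unshielded in $G^+$. By line 2, $[U,W]$ was not added inside a block, so it is cut. By Lemma 5(b) it is an arrowhead in some $\mathcal M$ that satisfies the experiment. The extension of $\mathcal M$ then has $F\to U$, so this collider is essential too.
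3. Bi-directed edges of $G^+$ lie in $G$ and have cut marks. Lemma 5(b) gives condition 3.
4. A crossed path avoids $F$. It would be an inducing path between non-adjacent vertices of the MAG $G$, contradicting Fact 1.

Hence $G^+$ is a MAG equivalent to $\mathcal N$, and $G$ satisfies the experiment. □

### B.5. Proof of Theorem 3

Let $\mathcal C$ be the class without undirected edges if both graphs lie in it, and the class of all members otherwise. Let $\mathcal D$ consist of all sets closed in both $\mathcal M$ and $\mathcal M'$. By Lemma 2 it is coherent.

Suppose that the two graphs agree at $X$. By Lemma 1(c), $\mathbf D_X\in\mathcal D$, so all their arrowheads at $X$ are cut. If $X$ has an arrowhead or $\mathcal C$ excludes undirected edges, then $\mathbf D_X\setminus\{X\}\in\mathcal D$ and the block of $X$ is a singleton. Otherwise its block is inactive, by Lemma 4. The steps below only remove uncut arrowheads or change edges inside active blocks. So they never change a mark at $X$.

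**From $\mathcal M$ to a completion.** Order the vertices by the number of sets of $\mathcal D$ that contain them, in increasing order. Break ties by a topological order of the directed edges of $\mathcal M$. Then:

- (i) $U\to W$ in $\mathcal M$ implies $U<W$;
- (ii) if $U<W$ are adjacent and lie in different blocks, then $[W,U]$ is cut.

Process the vertices in this order. At $U$, turn into a tail every uncut arrowhead $[U,W]$ such that $U<W$ or the block of $U$ is inactive. Let $G$ be the graph after any number of vertices have been processed. We show that it is ancestral.

Consider an edge with ends $U<W$. By (i), either it is undirected in $\mathcal M$, or $[W,U]$ is an arrowhead in $\mathcal M$. By (ii), this arrowhead is removed only if both ends lie in one inactive block and have been processed. Then neither end has any arrowhead left. So the undirected edges of $G$ meet no arrowhead, and its directed edges go forward in the order.

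Suppose that $U\leftrightarrow W$ and that a directed path runs from $U$ to $W$ in $G$. Then $U<W$. If $U$ has been processed, then $[U,W]$ is cut. This is impossible, because all sets of $\mathcal D$ remain closed. If $U$ has not been processed, then no vertex of the path has been, and the same cycle occurs in $\mathcal M$. So $G$ is ancestral.

The graph $G$ contains all essential arrowheads and only arrowheads of $\mathcal M$. This gives conditions 1–3 of Prop. 1. A crossed path of $G$ would be a collider path of $\mathcal M$, contradicting Lemma 3. Thus $G$ is a member. If $\mathcal C$ excludes undirected edges, there are no inactive blocks and no undirected edge is created. So $G\in\mathcal C$.

After the last vertex, the marks between blocks are those of $G_{\mathcal D}$ and the inactive blocks are undirected. The active blocks had no undirected edge in $\mathcal M$, by Lemma 4 or by the choice of $\mathcal C$, and are now directed acyclically. Their internal arrowheads are not essential, so they lie in no unshielded collider. We have thus reached a completion in at most $d$ non-trivial steps. The same argument applies to $\mathcal M'$.

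**Between two completions.** For an active block $\mathbf K$, fix an acyclic orientation of the clique $\mathbf H(\mathbf K)$ in $\Gamma_{\mathbf K}$, and direct its edges to $\mathbf K$ into $\mathbf K$. The orientations of $\mathbf K$ allowed in a completion are exactly those that make $\Gamma_{\mathbf K}$ a DAG without unshielded colliders. Apply Fact 5 to each block in turn. Our two completions are then connected, through completions, by at most $\binom d2$ edge reversals.

Let $G_1,G_2$ be consecutive completions, containing $U\to W$ and $W\to U$ respectively. Let $G$ have $U\leftrightarrow W$ instead. It differs from each of them at one vertex. We show that $G\in\mathcal C$.

A directed path between $U$ and $W$ in $G$ would close a directed cycle in $G_1$ or $G_2$. Any other violation of ancestrality in $G$ would already occur in one of them. So $G$ is ancestral. At each vertex it agrees with $G_1$ or $G_2$, which gives conditions 1–3 of Prop. 1.

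By Lemma 3, a crossed path of $G$ is a collider path of neither $G_1$ nor $G_2$. So $U$ and $W$ are consecutive interior vertices on it. Their colliders are not essential. Up to reversal, the path is therefore $A\leftrightarrow U\leftrightarrow W\leftrightarrow B$, with $W\to A$. The edge $A\leftrightarrow U$ lies in the completion $G_1$, so some $\mathbf D\in\mathcal D$ contains $U$ but not $A$. This set also contains $W$, contradicting $W\to A$. Hence $G\in\mathcal C$.

The total number of steps is at most $2d+2\binom d2=d(d+1)$. □

### B.6. Proof of Theorem 4 and Proposition 3

*Proof of Theorem 4.* The family $\mathcal D$ has polynomial size. Each $\mathbf D_X$ is found by a reachability search over ordered pairs of adjacent vertices. The other steps take polynomial time by Fact 6. If the reports are consistent, Appendix B.4 shows that line 2 succeeds and that every check passes. If every check passes, $G$ certifies consistency.

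Use Algorithm 1 to find all inconsistent subfamilies of size at most $h$. By Thms. 1 and 2, a set of reports is a repair exactly when it meets each of these subfamilies.

1. Take a subfamily that is not yet met, branch on which of its reports to remove, and stop at depth $t$. The search has at most $h^t$ leaves and reaches every minimal repair of size at most $t$. The approximation is the standard factor-$h$ algorithm for hitting sets of size at most $h$ (Bar-Yehuda & Even, 1981).
2. A member violates at most $t$ reports exactly when it satisfies all reports outside some minimal repair of size at most $t$. Apply Fact 6 once for each such repair, and keep the non-circle marks on which all results agree.
3. Use one Boolean variable per source to choose its alternative. Each inconsistent report gives a unit clause, and each inconsistent pair from different sources gives a clause with two literals. The resulting 2-SAT instance is satisfiable exactly when a consistent choice exists. □

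*Proof of Proposition 3.* Let $\Gamma$ be an undirected graph whose vertex set $\mathbf R$ is partitioned into $\mathbf R_1,\dots,\mathbf R_s$. Build $\mathcal M_\emptyset$ on $\mathbf R\cup\{Q_1,\dots,Q_s\}$ with these edges:

- $Q_i\leftrightarrow Q_j$ for all $i\ne j$;
- $Q_i\to R$ for all $i$ and all $R\in\mathbf R$;
- $R\leftrightarrow R'$ whenever $R\ne R'$ are non-adjacent in $\Gamma$.

For a set $\mathbf T\subseteq\mathbf R$ with at most one vertex per part, obtain $\mathcal M_{\mathbf T}$ by changing $Q_i\to R$ to $Q_i\leftrightarrow R$ for each $R\in\mathbf T\cap\mathbf R_i$. This graph is ancestral, since it has no undirected edge and no directed path of length two.

Let $\mathbf T$ be independent in $\Gamma$. Non-adjacent vertices of $\mathcal M_{\mathbf T}$ lie in $\mathbf R$. A collider path between two of them can enter $\{Q_1,\dots,Q_s\}$ only from a vertex of $\mathbf T$, and can leave it only to another vertex of $\mathbf T$. The bi-directed edge between these two vertices is a shortcut. So all minimal collider paths other than edges lie inside $\mathbf R$ and do not depend on $\mathbf T$.

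None of these paths is inducing, since vertices of $\mathbf R$ have no children. Every inducing path contains a minimal collider path that is also inducing. By Facts 1 and 2, $\mathcal M_{\mathbf T}$ is therefore a MAG equivalent to $\mathcal M_\emptyset$.

Let $\mathcal P$ be the PAG of $\mathcal M_\emptyset$. For $R\in\mathbf R_i$, let $\rho_R$ be the local transformation of $Q_i$ read from $\mathcal M_{\{R\}}$. If $\mathbf T$ is independent, then $\mathcal M_{\mathbf T}$ satisfies all $\rho_R$ with $R\in\mathbf T$.

Conversely, let $R\in\mathbf R_i$ and $R'\in\mathbf R_j$ be adjacent in $\Gamma$, with $i\ne j$. A member satisfying $\rho_R$ and $\rho_{R'}$ would contain the collider path $\langle R,Q_i,Q_j,R'\rangle$. No subsequence of it with the same endpoints is a collider path of $\mathcal M_\emptyset$, contradicting Lemma 1(a).

With singleton parts, the conflict graph is thus $\Gamma$, and the repairs are exactly its vertex covers. The reverse reduction is in the proof of Thm. 4.

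Finally, given a 3-SAT formula, let $\mathbf R_i$ hold the three literal occurrences of clause $i$, and let $\Gamma$ join complementary occurrences. A consistent choice of one report per part exists exactly when the formula is satisfiable. The problem lies in NP because Algorithm 1 checks a proposed choice. □
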